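\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ll}{\mathcal{L}}
\newcommand{\Tf}{\widetilde{T}}
\newcommand{\Tm}{T_{max}}
\newcommand{\Th}{\widehat{T}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\hl}{\underline{h}}

\title{Sharp Risk Bounds for Pruned Classification Trees\\ in Terms of Leaf Margins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A non asymptotic oracle inequality with leading constant one is proved for the pruning of a binary classification tree, with no assumption on the distribution of the data. The remainder depends only on the masses and the average margins of the leaves of the competing subtree. It can therefore be of order $1/n$ when no useful global margin condition holds. The bound is attained by a version of CART pruning in which each node has its own temperature. This rule runs in nearly linear time and needs no test sample. Lower bounds show that the dependence on the margins cannot be improved, and that no choice of a single temperature attains it.
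\end{abstract}

\noindent{\it Keywords}: Classification, CART, Pruning, Local Margin, Oracle Inequality.\\
{\it MSC 2020 classification}: 62H30, 62G05, 62C20.

\section{Introduction}

The Classification And Regression Trees (CART) method of Breiman, Friedman, Olshen and Stone \cite{BFOS} first grows a large binary tree $\Tm$ and then prunes it. Pruning minimizes the training error plus the penalty $\alpha|\Tf|/n$, where $|\Tf|$ is the number of leaves of the subtree $T$ and $n$ is the size of the sample used for pruning. The temperature $\alpha$ is then chosen, for instance on a test sample of size $n_t$.

Gey \cite{Gey} justified this procedure under the margin condition $|2\eta(X)-1|\geq h$, where $\eta(X)=\PP(Y=1\mid X)$. Write $b(T)$ for the smallest excess risk of a classifier defined on the leaves of $T$. When a learning sample of size $n_l$ is divided between growing and pruning, her main theorem bounds the expected excess risk of CART by
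\begin{equation}\label{eq:gey}
C\inf_{T\preceq\Tm}\Big\{b(T)+\frac{|\Tf|}{hn}\Big\}+\frac{C_1}{hn}+C_2\frac{\log n_l}{hn_t}.
\end{equation}
When one sample serves for both steps, she obtains a similar bound, with a logarithmic factor, for the loss measured on the design points. Here $h$ is the worst margin over the whole space. One ambiguous region ruins the bound, even if the best subtree never needs to isolate that region.

Other results on trees are mostly of two kinds. Those of the first kind hold for every distribution and have a remainder of square root type: see Kearns and Mansour \cite{KM}, Nobel \cite{Nob}, and the bounds of Mansour and McAllester \cite{MM} and Scott and Nowak \cite{SN}, which take the masses of the cells into account. Those of the second kind give faster rates, governed by the global distribution of the margin: see \cite{SN}, Blanchard {\it et al.} \cite{BSRM}, Gey and Mary-Huard \cite{GM}, Binev {\it et al.} \cite{BCDD} and, recently, Xu, Ghosh and Tan \cite{XGT}. The last paper studies exhaustive search over all axis-parallel trees. Its oracle inequality assumes a global condition of Mammen--Tsybakov type \cite{MT} and has a leading constant larger than one.

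In general model selection, Koltchinskii \cite{Kol} and Arlot and Bartlett \cite{AB} studied a stronger requirement: each model should be charged according to its own margin. Arlot and Bartlett call this {\it strong margin adaptivity}. They obtain it for nested models, up to logarithmic terms and with a leading constant larger than one. They also show that it is impossible for some non-nested families, and ask where the boundary lies. The pruned subtrees of $\Tm$ are not nested, and there can be exponentially many of them.

We prove that pruning can adapt to the margin of each subtree, and even to the margin of each leaf. Let $h_t=|\E[2\eta(X)-1\mid X\in t]|$ be the average margin of a leaf $t$. For a node $s$ of $T$, let $\hl_s$ be the smallest $h_t$ among the leaves of $T$ below or equal to $s$. In the setting of \eqref{eq:gey}, but for every distribution, the excess risk of our pruned tree is at most
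\begin{equation}\label{eq:intro}
\inf_{T\preceq\Tm}\Big\{b(T)+\frac Cn\sum_{s\in T}\frac1{\hl_s}+\frac{Cx}{n\min_{t\in\Tf}h_t}\Big\}
\end{equation}
with probability at least $1-e^{-x}$. This is a special case of Theorem \ref{th:main}, which also handles leaves with vanishing margin, and trees grown and pruned on the same sample. Under the assumption of \cite{Gey}, the same rule satisfies \eqref{eq:gey} with a constant arbitrarily close to one in front of $b(T)$, and without the last term.

The rule differs from CART only by its penalty, in which the temperature may decrease along the branches. Some change is necessary: we give an example where our rule has risk at most $1/n$, while the best tree of the CART sequence has risk at least of order $n^{-1/2}$. As in \cite{Gey}, the benchmark is the family of subtrees of $\Tm$, and the quality of the growing step is not studied.

\medskip
The paper is organized as follows. Section \ref{sec:cart} describes the framework and the pruning rule. Section \ref{sec:method} introduces the two sampling methods and the margins. Section \ref{sec:risk} states the main theorem, followed by more detailed results and by lower bounds. Section \ref{sec:ccl} lists some open questions, and Section \ref{sec:proofs} contains the proofs.

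\section{Classification with CART}\label{sec:cart}

\subsection{Binary classification}

The observations are independent copies of a pair $(X,Y)\in\X\times\{0,1\}$ with distribution $\PP$. The Bayes classifier is $f^*=\ind_{\eta\geq1/2}$. For a classifier $f:\X\to\{0,1\}$, set
\[
l(f^*,f)=\PP(f(X)\neq Y)-\PP(f^*(X)\neq Y)=\E\big[|2\eta(X)-1|\ind_{f(X)\neq f^*(X)}\big]
\]
and $d^2(f^*,f)=\PP(f(X)\neq f^*(X))$. When a classifier or a set depends on the data, such population quantities are computed with a fresh pair $(X,Y)$. As usual, the suprema that occur are assumed measurable.

\subsection{CART classifiers}

A tree is identified with its set of nodes, and each node carries a subset of $\X$ denoted by the same letter. The root $t_1$ carries $\X$. The children of an internal node $t$ carry $t\cap A$ and $t\setminus A$, where $A$ belongs to a fixed class $\mathcal S$ of splits. We write $T\preceq\Tm$ if $T$ is a pruned subtree of $\Tm$, and $\Tf$ for the set of leaves of $T$. The union $T\cup T'$ of two pruned subtrees is a pruned subtree, and each of its leaves is a leaf of $T$ or of $T'$.

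Let $\F_T$ be the set of classifiers that are constant on each leaf of $T$, and
\[
b(T)=\min_{f\in\F_T}l(f^*,f).
\]
Let $(X_i,Y_i)_{1\leq i\leq n}$ be the sample used for pruning, and $\PP_n(f)$ the misclassification rate of $f$ on it. The majority vote classifier $\hat f_T$ minimizes $\PP_n$ over $\F_T$.

CART computes a nested sequence of subtrees $T_1,\dots,T_K$. We use the following result of \cite[Chapter 10]{BFOS}: these trees are exactly the smallest minimizers $T_\alpha$ of $n\PP_n(\hat f_T)+\alpha|\Tf|$, as $\alpha$ ranges over $[0,\infty)$. The CART classifier $\tilde f$ is the $\hat f_{T_k}$ that makes the fewest errors on an independent test sample of size $n_t$.

\subsection{Pruning with local temperatures}

For a node $t$, let
\[
N_t=\sum_{i=1}^n\ind_{X_i\in t},\qquad S_t=\sum_{i=1}^n(2Y_i-1)\ind_{X_i\in t}.
\]
The rule uses a confidence parameter $x>0$ and a number $L\geq5$, which is specified in Section \ref{sec:method}. Neither depends on $\PP$.

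\begin{definition}
A {\it profile} on $T$ is a family of temperatures $a=(a_s)_{s\in T}$ in $[1,\infty)$ such that no node has a higher temperature than its parent. It is {\it dyadic} if all its values are powers of $2$. Its cost is
\[
\Lambda_x(a)=L\sum_{s\in T}a_s+x\,a_{t_1}.
\]
\end{definition}

Define the penalty
\begin{equation}\label{eq:pen}
\pen(T)=\min_{a\text{ dyadic profile on }T}\Big\{120\,\Lambda_x(a)+\sum_{t\in\Tf}\Big(\frac{N_t}{a_t}-|S_t|\Big)_+\Big\},
\end{equation}
and the pruned classifier
\begin{equation}\label{eq:rule}
\hat f=\hat f_{\Th},\qquad \Th\in\mathop{\mathrm{argmin}}_{T\preceq\Tm}\big\{n\PP_n(\hat f_T)+\pen(T)\big\}.
\end{equation}
Ties are broken arbitrarily. The term of a leaf in \eqref{eq:pen} vanishes when its empirical margin $|S_t|/N_t$ is at least $1/a_t$. Thus a leaf with a clear majority is cheap, while an ambiguous leaf calls for a high temperature on its whole path to the root.

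Let $2^J$ be the smallest power of $2$ that is at least $\sqrt n$. Capping a dyadic profile at $2^J$ saves at least $2^J$ at each capped node, and increases the term of a capped leaf by at most $n/2^J\leq2^J$. Larger temperatures are therefore never needed. The recursion of Table \ref{tab:algo} then solves \eqref{eq:rule}. Indeed, by induction, $Q(s,z)$ is the smallest contribution of the branch issued from $s$ when $a_s=z$, leaving aside the term in $x$. Given the counts, the recursion takes $O(|\Tf_{max}|\log n)$ operations.

\begin{table}[ht]
\centering
\begin{tabular}{|r|p{11.6cm}|}
\hline
{\bf Input} & The tree $\Tm$ and the counts $N_s$, $S_s$.\\[1mm]
{\bf Iteration} & From the leaves up, for each node $s$ and each $z\in\{1,2,4,\dots,2^J\}$, set\\[1mm]
 & \quad $Q_0(s,z)=\frac12(N_s-|S_s|)+(N_s/z-|S_s|)_+$,\\[1mm]
 & \quad $Q_1(s,z)=\sum_{s'\text{ child of }s}\ \min_{z'\leq z}Q(s',z')$ \ ($+\infty$ if $s\in\Tf_{max}$),\\[1mm]
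 & \quad $Q(s,z)=120Lz+\min\{Q_0(s,z),Q_1(s,z)\}$.\\[1mm]
{\bf Output} & Minimize $Q(t_1,z)+120xz$ over $z$ and follow the minimizers down the tree. A node becomes a leaf when $Q_0\leq Q_1$.\\
\hline
\end{tabular}
\caption{Pruning with local temperatures.}\label{tab:algo}
\end{table}

\subsection{A property of the penalty}

Like the linear penalty, \eqref{eq:pen} is subadditive for the union of trees:
\begin{equation}\label{eq:sub}
\pen(T\cup T')\leq\pen(T)+\pen(T').
\end{equation}
To see this, take optimal profiles on $T$ and on $T'$, extend them by zero, and form their pointwise maximum. This is a dyadic profile on $T\cup T'$, and its cost is at most the sum of the two costs. Each leaf of $T\cup T'$ is a leaf of one of the two trees and its temperature has not decreased, so its term in \eqref{eq:pen} has not increased.

\section{Methods, Notations and Margins}\label{sec:method}

\subsection{Methods and notations}

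We consider the two uses of the learning sample $\Ll$ distinguished in \cite{Gey}. In both, the growing algorithm is arbitrary.
\begin{description}
\item[M1:] $\Tm$ is grown on a subsample $\Ll_1$ and pruned with the remaining $n$ observations. All statements are conditional on $\Ll_1$, and $L=5$.
\item[M2:] $\Tm$ is grown and pruned on the same $n$ observations. The class $\mathcal S$ has Vapnik--Chervonenkis dimension $V$, with $1\leq V\leq n$, and $L=5+V\log(2en/V)$.
\end{description}
The letter $C$ denotes an absolute constant that may change from line to line. For a node $t$, set
\[
p_t=\PP(X\in t),\qquad \nu_t=np_t,\qquad m_t=n\,\E[(2Y-1)\ind_{X\in t}],\qquad \xi_t=S_t-m_t.
\]

\subsection{Margins}

The following quantities are defined for every distribution. No assumption is made on them.

\paragraph{Global margin} For $h\in(0,1]$, let $\psi(h)=\E\big[(h-|2\eta(X)-1|)_+\big]$. Assumption {\bf MA(1)} of \cite{Gey}, which goes back to \cite{MN}, requires $l(f^*,f)\geq h\,d^2(f^*,f)$ for all classifiers $f$. It is equivalent to $\psi(h)=0$. The condition of \cite{MT} with exponent $\kappa>1$ gives $\psi(h)=O(h^{\kappa/(\kappa-1)})$.

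\paragraph{Margin of a subtree} Let
\[
\psi_T(h)=\max_{f\in\F_T}\big(h\,d^2(f^*,f)-l(f^*,f)\big)_+ ,
\]
so that $\psi_T\leq\psi$. Let $h(T)$ be the largest $h\in[0,1]$ such that $l(f^*,f)\geq h\,d^2(f^*,f)$ for all $f\in\F_T$. This is the local margin of \cite{AB}, with the second moment of the excess loss in place of its variance.

\paragraph{Margin of a leaf} Let $h_t=|m_t|/\nu_t$, with $h_t=1$ if $p_t=0$. This is the average margin used in the introduction. It can be of order one even if $\eta$ is arbitrarily close to $1/2$ on half of the leaf. For $s\in T$, recall that $\hl_s$ is the minimum of $h_t$ over the leaves of $T$ below or equal to $s$.

\section{Risk Bounds}\label{sec:risk}

We begin with the main result and its consequences. The subsections then give the inequality on which it rests, bounds in terms of the global margin, and lower bounds.

\begin{theorem}\label{th:main}
Let $\PP$ be any distribution on $\X\times\{0,1\}$, let $x>0$, and let $\hat f$ be the classifier \eqref{eq:rule}, constructed via M1 or M2. With probability at least $1-e^{-x}$,
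\begin{equation}\label{eq:main}
l(f^*,\hat f)\leq\inf_{T\preceq\Tm}\ \inf_a\Big\{b(T)+3\sum_{t\in\Tf}p_t\Big(\frac1{a_t}-h_t\Big)_++1320\,\frac{\Lambda_x(a)}n\Big\},
\end{equation}
where the second infimum is over all profiles on $T$.
\end{theorem}

Three choices of the profile make the bound more explicit.

\begin{corollary}\label{cor:main}
On the event of Theorem \ref{th:main}, the following hold for every $T\preceq\Tm$.

\noindent $(i)$ If all the leaves of $T$ have a positive margin,
\[
l(f^*,\hat f)\leq b(T)+\frac Cn\Big(L\sum_{s\in T}\frac1{\hl_s}+\frac x{\hl_{t_1}}\Big).
\]
$(ii)$ Let $d_t$ be the number of nodes on the path from $t_1$ to $t$, ends included, and $L_t=Ld_t+x$. Then
\[
l(f^*,\hat f)\leq b(T)+C\sum_{t\in\Tf}\Big(\min\Big\{\frac{L_t}{nh_t},\sqrt{\frac{p_tL_t}n}\Big\}+\frac{L_t}n\Big).
\]
$(iii)$ For all $h,\varepsilon\in(0,1]$,
\[
l(f^*,\hat f)\leq(1+\varepsilon)\,b(T)+\varepsilon\,\psi_T(h)+C\,\frac{L|\Tf|+x}{\varepsilon hn}.
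\]
\end{corollary}

We have not tried to optimize the numerical constants. Some comments follow.

\paragraph{Role of the margin} Taking $h=h(T)$ in $(iii)$ gives
\begin{equation}\label{eq:strong}
l(f^*,\hat f)\leq\inf_{T\preceq\Tm}\Big\{(1+\varepsilon)\,b(T)+C\,\frac{L|\Tf|+x}{\varepsilon\,h(T)\,n}\Big\}.
\end{equation}
This is strong margin adaptivity in the sense of \cite{AB}, for a non-nested family and for every distribution. With M1 there is no logarithmic factor. Under {\bf MA(1)} we have $h(T)\geq h$ for all $T$, so the remainder is never of larger order than in \cite{Gey}. If instead $\psi_T(h)=O(h^{\kappa/(\kappa-1)})$, optimizing $(iii)$ in $h$ gives the rate $((L|\Tf|+x)/n)^{\kappa/(2\kappa-1)}$. The exponent $\kappa$ need not be known and may depend on $T$.

\paragraph{Interpretation of the bounds} The leading constant in \eqref{eq:main}, $(i)$ and $(ii)$ is one. These bounds therefore control the gap between $\hat f$ and the best classifier on $T$, however large $b(T)$ is. The square root term in $(ii)$ has the form of the spatially adaptive penalty of \cite{SN}, and each leaf separately replaces it by a fast term whenever that is smaller. Note that a leaf crossed by the Bayes boundary can have a small $h_t$ even under {\bf MA(1)}. This is the reason for the factor $1+\varepsilon$ in $(iii)$.

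\paragraph{Methods} With M2, Theorem 1 of \cite{Gey} concerns the loss on the design points, whereas Theorem \ref{th:main} bounds the true excess risk. The factor $L$ has the same order as the factor $V(1+\log(n/V))$ in \cite[Proposition 2]{Gey}. Theorem \ref{th:main} and Corollary \ref{cor:main} also hold for the loss on the design points (Remark \ref{rem:design}).

\paragraph{Rates of convergence} Local margins can change the exponent of the rate. Take M1 and fix $x$. Suppose that $\eta=1/2$ on one child of the root, of mass $1/2$, and that $|2\eta-1|\geq1/2$ on the other child. Suppose also that the best subtree with $k$ leaves has $b(T)$ of exact order $k^{-r}$, where $0<r\leq1$. Put the temperature $\sqrt n$ on the root and on the first child, which is kept as a leaf, and the temperature $2$ elsewhere. The argument of Lemma \ref{lem:margin} bounds the sum in \eqref{eq:main} by $n^{-1/2}+2b(T)$, so we obtain the rate $n^{-r/(r+1)}$. Here $\psi(h)\geq h/2$, and bounds based on the global margin, such as Proposition \ref{pr:global} below, give only $n^{-r/(2r+1)}$.

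\subsection{Validation of the pruning step}

Theorem \ref{th:main} rests on a deterministic inequality, valid for any subadditive penalty.

\begin{proposition}\label{pr:det}
Let $\pen$ be any nonnegative function on the pruned subtrees of $\Tm$ that satisfies \eqref{eq:sub}. It may depend on the data. Define $\Th$ and $\hat f$ by \eqref{eq:rule}. For $T\preceq\Tm$, let $I$ be the set of leaves of $\Th$ that are also leaves of $\Th\cup T$, and set
\[
W=\sum_{t\in\Tf}\big(2|\xi_t|-|m_t|\big)_+,\qquad \widehat W=\sum_{t\in I}\big(2|\xi_t|-|S_t|\big)_+ .
\]
Then
\[
n\big(l(f^*,\hat f)-b(T)\big)\leq2\,\pen(T)+W+\tfrac12\big(\widehat W-\pen(\Th)\big).
\]
\end{proposition}

So the penalty only has to dominate the part of the noise that exceeds half of the observed signal in each leaf. The proof compares $\Th$ with both $T$ and $\Th\cup T$, in a way that recalls the auxiliary estimators of Goldenshluger and Lepski \cite{GL}. It never uses a distance to $f^*$, which is where margin assumptions and leading constants usually enter.

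\subsection{Global margins and final selection}

For the global margin, one value of $x$ serves for all confidence levels, and the unmodified CART classifier can be treated by the same argument.

\begin{proposition}\label{pr:global}
Let $\PP$ be any distribution and let $y>0$. With M1 or M2, with probability at least $1-e^{-y}$, for all $T\preceq\Tm$ and all $h,\varepsilon\in(0,1]$,
\begin{align}
l(f^*,\hat f)&\leq(1+\varepsilon)\,b(T)+\varepsilon\psi(h)+\frac C{\varepsilon h}\cdot\frac{L|\Tf|+x+y}n,\label{eq:glob1}\\
\E\big[l(f^*,\tilde f)\mid\Ll\big]&\leq(1+\varepsilon)\,b(T)+\varepsilon\psi(h)+\frac C{\varepsilon h}\Big(\frac{L|\Tf|+y}n+\frac{\log K}{n_t}\Big).\label{eq:glob2}
\end{align}
In particular, with M1 and $x=1$, if {\bf MA(1)} holds with margin $h$,
\begin{equation}\label{eq:exp}
\E\big[l(f^*,\hat f)\mid\Ll_1\big]\leq\inf_{T\preceq\Tm}\Big\{(1+\varepsilon)\,b(T)+C\frac{|\Tf|}{\varepsilon hn}\Big\}.
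\end{equation}
\end{proposition}

Inequality \eqref{eq:exp} is the announced improvement of \eqref{eq:gey}. Inequality \eqref{eq:glob2} is a by-product, and is close in spirit to known facts: the CART sequence contains the minimizers of criteria with a subadditive function of $|\Tf|$ as penalty \cite{Sco}, and the hold-out adapts to a global margin \cite{BM}. See also the discussions in \cite{Gey,GM}.

\subsection{Optimality of the bounds}

In this subsection $\Tm$ is fixed, as it is with M1. We first show that no choice of the single temperature $\alpha$ gives Theorem \ref{th:main} or even \eqref{eq:strong}, even if the choice uses the knowledge of $\PP$.

\begin{proposition}\label{pr:cart}
There is a tree $\Tm$ with four leaves and, for every large enough $n$, a distribution such that:

\noindent $(i)$ some $T\preceq\Tm$ has $b(T)=0$ and all its leaf margins at least $1/2$, and the classifier \eqref{eq:rule} with $x=\log n$ satisfies $\E[l(f^*,\hat f)]\leq1/n$;

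\noindent $(ii)$ with probability at least $1/20$, $\ \min_{\alpha\geq0}l(f^*,\hat f_{T_\alpha})\geq1/(4\sqrt n)$.
\end{proposition}

The next bounds apply to all classifiers, whether or not they are trees.

\begin{proposition}\label{pr:lower}
$(i)$ Let $\ell_1,\dots,\ell_k$ be positive integers, let $0<\gamma_1\leq\dots\leq\gamma_k\leq1/2$, and let $n\geq\sum_i\ell_i2^{\ell_i}/\gamma_i^2$. Put $H=\sum_i\ell_i/\gamma_i$. There are a tree $\Tm$ and a finite family of distributions with the following two properties. Under each distribution of the family, some $T\preceq\Tm$ satisfies
\[
b(T)=0,\qquad\sum_{s\in T}\frac1{\hl_s}\leq6H,\qquad\sum_{t\in\Tf}\frac1{h_t}\leq\sum_{i=1}^k\Big(\frac1{\gamma_i}+4\ell_i\Big).
\]
For every classifier $\bar f$ built from $n$ observations, some distribution of the family gives
\[
\Prob\Big(l(f^*,\bar f)\geq\frac H{252\,n}\Big)\geq\frac1{14}.
\]
$(ii)$ Let $X$ be uniform on $\{0,1\}$ and let $\gamma=\frac14\sqrt{(\log n)/n}$. Define $\PP_+$ and $\PP_-$ by $\eta(0)=1$ and $\eta(1)=(1\pm\gamma)/2$. For $n$ large enough, every classifier with $\E_+[l(f^*,\bar f)]\leq n^{-3/4}$ satisfies
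\[
\E_-[l(f^*,\bar f)]\geq\frac{\log n}{64\,n\gamma}.
\]
\end{proposition}

On the family in $(i)$, Corollary \ref{cor:main}$(i)$ with $x=3$ gives $l(f^*,\hat f)\leq CH/n$, except with probability $e^{-3}<1/14$. So the upper and lower bounds match up to an absolute constant, for all the values of $k$, $\ell_i$ and $\gamma_i$. Taking the $\ell_i$ large and the $\gamma_i$ small shows that the sum over nodes in \eqref{eq:intro} cannot be replaced by $\sum_{t\in\Tf}1/h_t$. The ancestors of a leaf with a small margin have to be charged at the rate of that leaf.

With M1 and $x=\log n$, the bounds of Corollary \ref{cor:main} hold in expectation, after adding $1/n$. Part $(ii)$ shows that this logarithm is necessary. Without it, the bounds would give a risk $O(1/n)$ under $\PP_+$ (take for $T$ the root) and $O(1/(n\gamma))$ under $\PP_-$ (take the tree with two leaves).

\section{Concluding Remarks}\label{sec:ccl}

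The price of competing with a pruned subtree is controlled by the average margins of its own leaves. A single temperature is enough to adapt to the global margin, but not to these local ones. Temperatures that decrease along the branches adapt to both, at nearly the same computational cost.

Two questions are left open.
\begin{itemize}
\item The constant $120$ in \eqref{eq:pen} comes from the proof and is too conservative for practical use. Its calibration from the data has not been studied.
\item Our lower bounds concern M1. We do not know whether the logarithm in $L$ is needed with M2 when $\Tm$ is grown greedily.
\end{itemize}

\section{Proofs}\label{sec:proofs}

\subsection{Local Bounds for Tree-Structured Partitions}

For a node $t$ and a label $j\in\{0,1\}$, let $N_{t,j}$ be the number of observations in $t\times\{j\}$ and $\nu_{t,j}=n\PP(X\in t,Y=j)$. Set
\[
\Delta_t=\sum_{j=0}^1\big(\sqrt{N_{t,j}}-\sqrt{\nu_{t,j}}\big)^2 .
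\]
All the randomness of the pruning sample is handled by the next lemma. Its proof is the classical symmetrization argument, used for data-dependent partitions in \cite{LN}, applied here to the Hellinger distance.

\begin{lemma}\label{lem:hell}
For every $y>0$ there is an event $\Omega_y$, of probability at least $1-e^{-y}$, on which every $T\preceq\Tm$ and every profile $a$ on $T$ satisfy
\begin{equation}\label{eq:hell}
\sum_{t\in\Tf}\Delta_t\leq10\big(L|\Tf|+y\big)\qquad\text{and}\qquad\sum_{t\in\Tf}a_t\Delta_t\leq10\,\Lambda_y(a).
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal A_k$ be the set of pruned subtrees of $\Tm$ with $k$ leaves in case M1, and the set of all trees with $k$ leaves and splits in $\mathcal S$ in case M2. It does not depend on the pruning sample. Put $\Gamma=e^{L-5}$. There are at most $4^{k-1}$ shapes of binary trees with $k$ leaves. In case M2, Sauer's lemma shows that $\mathcal S$ has at most $(2en/V)^V=\Gamma$ traces on $2n$ points. In both cases, the trees of $\mathcal A_k$ therefore distribute $2n$ given points among their leaves in at most $(4\Gamma)^{k-1}$ ways.

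Take an independent copy of the sample, with counts $N'_{t,j}$. For $T\in\mathcal A_k$, consider the vectors $u=(\sqrt{N_c})$, $u'=(\sqrt{N'_c})$ and $v=(\sqrt{\nu_c})$, indexed by the $2k$ cells $c=(t,j)$. If $\nu_c>0$, then $(\sqrt{N'_c}-\sqrt{\nu_c})^2\leq(N'_c-\nu_c)^2/\nu_c$ and $\mathrm{Var}(N'_c)\leq\nu_c$. Hence $\E\|u'-v\|^2\leq2k$, and $\|u'-v\|\leq2\sqrt k$ with probability at least $1/2$. Conditioning on the first sample and using the triangle inequality, we get for $r>0$
\begin{equation}\label{eq:sym}
\Prob\big(\exists T\in\mathcal A_k:\|u-v\|>r+2\sqrt k\big)\leq2\,\Prob\big(\exists T\in\mathcal A_k:\|u-u'\|>r\big).
\end{equation}

Now fix the $2n$ observations, and exchange the $i$th observations of the two samples according to independent random signs $\epsilon_i$. This operation preserves the joint distribution of the samples. For a fixed tree, $M_c=N_c+N'_c$ does not depend on the signs. Let $w_c=(N_c-N'_c)/\sqrt{M_c}$, with $w_c=0$ if $M_c=0$. Then $\|u-u'\|\leq\|w\|$. If $c_i$ and $c'_i$ are the cells of the $i$th pair, then for $g\in\mathbb R^{2k}$
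\[
\langle g,w\rangle=\sum_{i=1}^n\epsilon_i\Big(\frac{g_{c_i}}{\sqrt{M_{c_i}}}-\frac{g_{c'_i}}{\sqrt{M_{c'_i}}}\Big).
\]
The squares of the coefficients sum to at most $2\|g\|^2$, so $\E_\epsilon e^{\langle g,w\rangle}\leq e^{\|g\|^2}$. With $G$ an independent standard Gaussian vector in $\mathbb R^{2k}$,
\[
\E_\epsilon e^{\|w\|^2/8}=\E_G\E_\epsilon e^{\langle G,w\rangle/2}\leq\E_Ge^{\|G\|^2/4}=2^k .
\]
By Markov's inequality and a union bound, \eqref{eq:sym} is at most $2(4\Gamma)^{k-1}2^ke^{-r^2/8}$. For $r^2=8(k\log(16\Gamma)+y)$ this is at most $2^{-k}e^{-y}$. Moreover, since $\log16+2<5$,
\[
(r+2\sqrt k)^2\leq\tfrac54r^2+20k\leq10(Lk+y).
\]
Summing over $k\geq1$ gives the first inequality of \eqref{eq:hell}.

The second one follows deterministically. For $0\leq z<a_{t_1}$, the set $A_z=\{s\in T:a_s>z\}$ contains the ancestors of each of its nodes. Suppose that it contains a leaf of $T$, and consider the pruned subtree whose internal nodes are the internal nodes of $T$ lying in $A_z$. It has at most $|A_z|-1$ internal nodes, hence at most $|A_z|$ leaves, and all the nodes of $\Tf\cap A_z$ are among these leaves. Therefore
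\[
\sum_{t\in\Tf}\Delta_t\ind_{a_t>z}\leq10\big(L|A_z|+y\big).
\]
This is trivially true if $A_z$ contains no leaf of $T$. It remains to integrate over $z\in[0,a_{t_1})$.
\end{proof}

\begin{remark}\label{rem:design}
The proof works for independent observations that are not identically distributed, with $\PP$ the average of their distributions. It can thus be applied conditionally on $X_1,\dots,X_n$. The rest of the proof of Theorem \ref{th:main} and Corollary \ref{cor:main} is deterministic. Both results therefore also hold when the distribution of $X$ is replaced by the empirical distribution of the design.
\end{remark}

\begin{lemma}\label{lem:node}
For every node $t$ and every $z\geq1$,
\begin{equation}\label{eq:emp}
\big(2|\xi_t|-|S_t|\big)_+\leq\big(N_t/z-|S_t|\big)_++12z\Delta_t,
\end{equation}
and
\begin{equation}\label{eq:pop}
\max\Big\{0,\ 2|\xi_t|-|S_t|,\ 2|\xi_t|-|m_t|,\ \frac{N_t}{2z}-|S_t|\Big\}\leq\big(\nu_t/z-|m_t|\big)_++12z\Delta_t .
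\end{equation}
\end{lemma}

\begin{proof}
Let $D=\sum_j|N_{t,j}-\nu_{t,j}|$, which bounds both $|\xi_t|$ and $|N_t-\nu_t|$. For $u,v\geq0$ we have $|u^2-v^2|\leq2u|u-v|+(u-v)^2$. By the Cauchy--Schwarz inequality, $D\leq2\sqrt{U\Delta_t}+\Delta_t$ both for $U=N_t$ and for $U=\nu_t$. Hence
\[
3D\leq U/z+9z\Delta_t+3\Delta_t\leq U/z+12z\Delta_t .
\]
The choice $U=N_t$ gives \eqref{eq:emp}. Next, $|S_t|\geq|m_t|-D$. So the second and third terms in the maximum are at most $3D-|m_t|$, and the fourth is at most $\nu_t/(2z)+3D/2-|m_t|$. The choice $U=\nu_t$ gives \eqref{eq:pop}.
\end{proof}

For a profile $a$ on $T$, write
\[
R(T,a)=\sum_{t\in\Tf}\big(\nu_t/a_t-|m_t|\big)_+=n\sum_{t\in\Tf}p_t\big(1/a_t-h_t\big)_+ .
\]
We write $R(T,z)$ when the profile is constant and equal to $z$.

\begin{lemma}\label{lem:oracle}
Let $\pen$ be given by \eqref{eq:pen} and $W$ by Proposition \ref{pr:det}. On $\Omega_y$, for every $T\preceq\Tm$ and every profile $a$ on $T$,
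\[
2\,\pen(T)+W\leq3R(T,a)+960\,\Lambda_x(a)+360\,\Lambda_y(a).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:pop} and \eqref{eq:hell}, $W\leq R(T,a)+120\Lambda_y(a)$. Let $a'_s$ be the smallest power of $2$ that is at least $2a_s$. Then $a'$ is a dyadic profile and $2a\leq a'\leq4a$. Using $a'$ in \eqref{eq:pen}, and then \eqref{eq:pop} and \eqref{eq:hell},
\[
\pen(T)\leq480\Lambda_x(a)+\sum_{t\in\Tf}\Big(\frac{N_t}{2a_t}-|S_t|\Big)_+\leq480\Lambda_x(a)+R(T,a)+120\Lambda_y(a).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:margin}
For every tree $T$ and all $h,\theta\in(0,1]$,
\[
R\big(T,1/(\theta h)\big)\leq2\theta n\big(b(T)+\psi_T(h)\big).
\]
\end{lemma}

\begin{proof}
Let $f_T\in\F_T$ attain $b(T)$, and let $B=\{t\in\Tf:h_t<h\}$. Let $g\in\F_T$ be obtained from $f_T$ by reversing the labels of the leaves in $B$, so that $l(f^*,g)=b(T)+\sum_{t\in B}p_th_t$. At each point of these leaves, one of $f_T$ and $g$ differs from $f^*$. Therefore
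\[
h\sum_{t\in B}p_t\leq h\,d^2(f^*,f_T)+h\,d^2(f^*,g)\leq2b(T)+\sum_{t\in B}p_th_t+2\psi_T(h).
\]
This means that $\sum_{t\in\Tf}p_t(h-h_t)_+\leq2b(T)+2\psi_T(h)$. We conclude with $(\theta h-h_t)_+\leq\theta(h-h_t)_+$.
\end{proof}

\subsection{Proof of Proposition \ref{pr:det}}

Code the labels by the signs $\pm1$. Changing the label of a node $t$ from $-\sigma$ to $\sigma$ decreases $n\PP_n$ by $\sigma S_t$, and decreases $n\,l(f^*,\cdot)$ by $\sigma m_t$. Let $f_T\in\F_T$ attain $b(T)$. Its labels $\tau_t$ satisfy $\tau_tm_t=|m_t|$ on the leaves of $T$. The labels $\sigma_t$ of $\hat f$ satisfy $\sigma_tS_t=|S_t|$ on the leaves of $\Th$.

The leaves of $\Th\cup T$ consist of the set $I$ and of a disjoint set $O$ of leaves of $T$. Both $\hat f$ and $f_T$ are constant on each of them. Let $I'\subset I$ and $O'\subset O$ be the sets of leaves on which the two classifiers differ, and put
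\[
A=\sum_{t\in I'}\sigma_tm_t,\qquad\widehat A=\sum_{t\in I'}|S_t|,\qquad B=\sum_{t\in O'}|m_t|,\qquad\widehat B=\sum_{t\in O'}\tau_tS_t .
\]
Then $n(l(f^*,\hat f)-b(T))=B-A$ and $n(\PP_n(\hat f)-\PP_n(f_T))=\widehat B-\widehat A$.

The pair $(\Th,\hat f)$ minimizes $n\PP_n(f)+\pen(T')$ over $T'\preceq\Tm$ and $f\in\F_{T'}$. Comparing it with $(T,f_T)$ gives
\begin{equation}\label{eq:c1}
\widehat A\geq\widehat B+\pen(\Th)-\pen(T).
\end{equation}
Let $g\in\F_{\Th\cup T}$ be equal to $\hat f$ on the leaves in $I$ and to $f_T$ on those in $O$. Then $n(\PP_n(\hat f)-\PP_n(g))=\widehat B$. Comparing with $(\Th\cup T,g)$ and using \eqref{eq:sub} gives
\begin{equation}\label{eq:c2}
\widehat B\leq\pen(\Th\cup T)-\pen(\Th)\leq\pen(T).
\end{equation}

For $t\in O'$ we have $2\tau_tS_t\geq2|m_t|-2|\xi_t|\geq|m_t|-(2|\xi_t|-|m_t|)_+$, whence $B\leq2\widehat B+W$. For $t\in I'$ we have $2\sigma_tm_t\geq2|S_t|-2|\xi_t|\geq|S_t|-(2|\xi_t|-|S_t|)_+$, whence $2A\geq\widehat A-\widehat W$. By \eqref{eq:c1},
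\[
B-A\leq2\widehat B+W-\tfrac12\widehat A+\tfrac12\widehat W\leq\tfrac32\widehat B+\tfrac12\pen(T)+W+\tfrac12\big(\widehat W-\pen(\Th)\big),
\]
and \eqref{eq:c2} completes the proof.\qed

\subsection{Proof of Proposition \ref{pr:global}}

We work on $\Omega_y$. Fix $T$ and $h,\theta\in(0,1]$, and put $z=1/(\theta h)$ and $\rho=2\theta n(b(T)+\psi(h))$. For every $T'\preceq\Tm$ we have $b(T'\cup T)\leq b(T)$, so Lemma \ref{lem:margin} gives
\begin{equation}\label{eq:rho}
R(T,z)\leq\rho\qquad\text{and}\qquad R(T'\cup T,z)\leq\rho .
\end{equation}

\noindent{\it Local temperatures.} Let $\hat a$ attain $\pen(\Th)$. For $t\in I$, apply \eqref{eq:emp} at temperature $\hat a_t$ if $\hat a_t\leq z$, and \eqref{eq:pop} at temperature $z$ otherwise. Then apply \eqref{eq:hell} to the profile $\min(\hat a,z)$ on $\Th$. Since $\Lambda_y(\min(\hat a,z))\leq\Lambda_x(\hat a)+yz$, we obtain
\begin{align*}
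\widehat W&\leq\sum_{t\in I}\big(N_t/\hat a_t-|S_t|\big)_++R(\Th\cup T,z)+120\Lambda_x(\hat a)+120yz\\
&\leq\pen(\Th)+\rho+120yz .
\end{align*}
The tree $T$ has fewer than $2|\Tf|$ nodes. Proposition \ref{pr:det}, and Lemma \ref{lem:oracle} with the constant profile $z$, give
\[
n\big(l(f^*,\hat f)-b(T)\big)\leq\tfrac72\rho+Cz\big(L|\Tf|+x+y\big).
\]
Taking $\theta=\varepsilon/7$ proves \eqref{eq:glob1}. With M1 the tree $T$ is fixed given $\Ll_1$, and $\hat f$ does not depend on $y$. Integrating the tail bound over $y$ proves \eqref{eq:exp}.

\medskip
\noindent{\it Linear penalty.} Apply Proposition \ref{pr:det} to the penalty $\alpha|\Tf|$ with $\alpha=120Lz$, and to its minimizer $T_\alpha$. By \eqref{eq:pop}, \eqref{eq:rho} and the first inequality of \eqref{eq:hell},
\[
W\leq\rho+\alpha|\Tf|+120yz,\qquad\widehat W\leq\rho+\alpha|\Tf_\alpha|+120yz .
\]
Write $l_k=l(f^*,\hat f_{T_k})$. Since $T_\alpha$ is one of the $T_k$,
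\begin{equation}\label{eq:path}
\min_kl_k\leq b(T)+3\theta\big(b(T)+\psi(h)\big)+Cz\,\frac{L|\Tf|+y}n .
\end{equation}

\noindent{\it Final selection.} This step is a standard argument (compare \cite{BM}). Condition on $\Ll$. Let $Z_k=\ind_{\hat f_{T_k}(X)\neq Y}-\ind_{f^*(X)\neq Y}$, and let $\overline Z_k$ be its average over the test sample. We have $|Z_k|\leq1$, $\E Z_k=l_k$ and $h\,\E Z_k^2\leq l_k+\psi(h)$. As $e^u\leq1+u+u^2$ for $|u|\leq1$,
\[
\E e^{-Z_k/z}\leq\exp\big(-[(1-\theta)l_k-\theta\psi(h)]/z\big).
\]
Thus $U_k=(1-\theta)l_k-\theta\psi(h)-\overline Z_k$ satisfies $\E e^{n_tU_k/z}\leq1$, and Jensen's inequality gives $\E\max_kU_k\leq z(\log K)/n_t$. The selected index minimizes $\overline Z_k$, and $\E\min_k\overline Z_k\leq\min_kl_k$. Hence
\[
(1-\theta)\,\E\big[l(f^*,\tilde f)\mid\Ll\big]\leq\min_kl_k+\theta\psi(h)+z\frac{\log K}{n_t}.
\]
Combine this with \eqref{eq:path} and take $\theta=\varepsilon/5$, so that $4\theta/(1-\theta)\leq\varepsilon$. This proves \eqref{eq:glob2}.\qed

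\subsection{Proof of Proposition \ref{pr:cart}}

Let $X=(X^1,X^2)\in\{0,1\}^2$. The tree $\Tm$ splits the root along $X^1$, and then both children along $X^2$. Put $q=1/(4\sqrt n)$ and define the distribution by
\[
\begin{array}{c|cccc}
\text{point}&(0,0)&(0,1)&(1,0)&(1,1)\\\hline
\text{mass}&1/4&1/4&q&1/2-q\\
2\eta-1&1&1/\sqrt n&-1&1
\end{array}
\]
Every classifier other than $f^*$ has loss at least $q$.

$(i)$ The subtree $T$ with leaves $\{X^1=0\}$, $\{(1,0)\}$ and $\{(1,1)\}$ has $b(T)=0$ and leaf margins at least $1/2$. Theorem \ref{th:main}, with the constant profile $2$, gives $l(f^*,\hat f)\leq C(\log n)/n$ with probability at least $1-1/n$. For large $n$ this bound is smaller than $q$, which forces $\hat f=f^*$. The loss is always at most $1$, so $\E[l(f^*,\hat f)]\leq1/n$.

$(ii)$ By the central limit theorem, $S_{(0,1)}/\sqrt n$ converges in distribution to a Gaussian variable with mean $1/4$ and variance $1/4$. Also, $N_{(1,0)}/\sqrt n\to1/4$ in probability, and with probability tending to one both children of the root have majority label $1$. Consider the event on which these two majorities are $1$ and
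\[
N_{(1,0)}<\sqrt n/2\leq-S_{(0,1)} .
\]
Its probability tends to $\Phi(-3/2)>1/20$, where $\Phi$ is the standard Gaussian distribution function.

On this event, splitting $\{X^1=1\}$ removes $N_{(1,0)}$ training errors, and splitting $\{X^1=0\}$ removes $-S_{(0,1)}$ of them, which is strictly more. If $T_\alpha$ splits $\{X^1=1\}$, then $\alpha\leq N_{(1,0)}$. In that case $T_\alpha$ also splits $\{X^1=0\}$, and it gives the wrong label to $(0,1)$. If $T_\alpha$ does not split $\{X^1=1\}$, it gives the same label to $(1,0)$ and $(1,1)$. In both cases $\hat f_{T_\alpha}\neq f^*$, so its loss is at least $q$.\qed

\subsection{Proof of Proposition \ref{pr:lower}}

Both parts use the usual second moment bound for a change of measure. Let $\PP'$ be obtained from $\PP$ by changing $2\eta-1$ from $\gamma\in(0,1/2]$ to $-\gamma$ at one point of mass $q$. The $\chi^2$ divergence of $\PP'$ from $\PP$ is $4q\gamma^2/(1-\gamma^2)\leq6q\gamma^2$. By the Cauchy--Schwarz inequality, every event $E$ depending on $n$ observations satisfies
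\begin{equation}\label{eq:chi}
\Prob'(E)^2\leq e^{6nq\gamma^2}\,\Prob(E).
\end{equation}

$(i)$ {\it Construction.} Block $i$ is a complete binary tree of depth $\ell_i$, each of whose $2^{\ell_i}$ bottom nodes is split once more into two leaves, called an anchor and a probe. The tree $\Tm$ has a spine $s_1,\dots,s_{k+1}$. The node $s_1$ is the root, the children of $s_i$ are the root of block $i$ and $s_{i+1}$, and $s_{k+1}$ is a leaf. Each leaf is a single point of $\X$.

Every leaf of block $i$ has mass $q_i=\ell_i/(18n\gamma_i^2)$. These masses sum to at most $1/9$, and $s_{k+1}$ carries the rest. We set $\eta=1$ on the anchors and on $s_{k+1}$. A distribution of the family is specified by choosing one probe $j_i$ in each block: $2\eta-1$ equals $-\gamma_i$ on this probe and $\gamma_i$ on the other probes of block $i$.

Let $T$ be the smallest pruned subtree that contains the chosen probes. Then $b(T)=0$. Apart from the chosen probe, block $i$ contributes $\ell_i$ leaves of margin at least $1/2$ and one leaf of margin $1$. These leaves and $s_{k+1}$ contribute at most $\sum_i(2\ell_i+1)+1\leq4\sum_i\ell_i$ to $\sum_t1/h_t$, which gives the bound on the sum over leaves. The other nodes of $T$ are, for each $i$, the $\ell_i+3$ nodes on the path from $s_i$ to the probe $j_i$. They satisfy $\hl_s=\gamma_i$, because the $\gamma_i$ are nondecreasing. Hence
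\[
\sum_{s\in T}\frac1{\hl_s}\leq\sum_i\frac{\ell_i+3}{\gamma_i}+4\sum_i\ell_i\leq6H .
\]

{\it Lower bound.} Draw $j_1,\dots,j_k$ independently and uniformly. Fix $i$ and the choices in the other blocks. Let $\Prob_j$ be the law of the sample when $j_i=j$, and $\Prob_0$ its law when $2\eta-1=\gamma_i$ on all the probes of block $i$. Let $E_j$ be the event that $j$ is the only probe of block $i$ to which $\bar f$ gives the label $0$. These events are disjoint. By \eqref{eq:chi} and the Cauchy--Schwarz inequality,
\[
2^{-\ell_i}\sum_j\Prob_j(E_j)\leq2^{-\ell_i}e^{\ell_i/6}\sum_j\sqrt{\Prob_0(E_j)}\leq\big(e^{1/3}/2\big)^{\ell_i/2}\leq\frac67 .
\]
So, with probability at least $1/7$, $\bar f$ differs from $f^*$ on some probe of block $i$. Let $Z$ be the sum of $q_i\gamma_i$ over the blocks where this happens, and let $Z_0=\sum_iq_i\gamma_i=H/(18n)$. Then $Z\leq l(f^*,\bar f)$, $Z\leq Z_0$ and $\E Z\geq Z_0/7$. It follows that $Z\geq Z_0/14$ with probability at least $1/14$. This holds on average over the family, hence for one of its members.

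\medskip
$(ii)$ Let $E=\{\bar f(1)=0\}$. The assumption gives $\Prob_+(E)\leq2n^{-3/4}/\gamma\leq8n^{-1/4}$ for $n\geq3$. By \eqref{eq:chi} with $q=1/2$,
\[
\Prob_-(E)^2\leq n^{3/16}\cdot8n^{-1/4},
\]
which is at most $1/4$ for large $n$. Hence $\E_-[l(f^*,\bar f)]\geq\gamma/4=(\log n)/(64n\gamma)$.\qed

\subsection{Proof of Theorem \ref{th:main} and Corollary \ref{cor:main}}

We work on $\Omega_x$. Fix $T\preceq\Tm$ and a profile $a$ on $T$, and let $\hat a$ attain $\pen(\Th)$. Apply \eqref{eq:emp} with $z=\hat a_t$ at each leaf of $\Th$, and then \eqref{eq:hell}:
\[
\widehat W\leq\sum_{t\text{ leaf of }\Th}\big(N_t/\hat a_t-|S_t|\big)_++120\,\Lambda_x(\hat a)=\pen(\Th).
\]
By \eqref{eq:sub}, Proposition \ref{pr:det} applies, and its last term is nonpositive. Lemma \ref{lem:oracle} with $y=x$ then gives
\[
n\big(l(f^*,\hat f)-b(T)\big)\leq2\,\pen(T)+W\leq3R(T,a)+1320\,\Lambda_x(a),
\]
which is \eqref{eq:main}.

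For part $(i)$ of the corollary, take $a_s=1/\hl_s$, so that $R(T,a)=0$.

For part $(ii)$, set $a_t=\max\{1,\min(1/h_t,\sqrt{np_t/L_t})\}$ on the leaves, and let $a_s$ be the largest $a_t$ among the leaves below $s$. Bounding each maximum by a sum gives $\Lambda_x(a)\leq\sum_{t\in\Tf}L_ta_t$. At each leaf, either $a_t\geq1/h_t$ or $a_t^2\geq np_t/L_t$, so we also have $R(T,a)\leq\sum_{t\in\Tf}L_ta_t$. Finally, $L_ta_t\leq L_t+\min\{L_t/h_t,\sqrt{np_tL_t}\}$.

For part $(iii)$, take the constant profile $6/(\varepsilon h)$, whose cost is at most $6(2L|\Tf|+x)/(\varepsilon h)$, and apply Lemma \ref{lem:margin} with $\theta=\varepsilon/6$.\qed

\begin{thebibliography}{99}

\bibitem{AB} S.~Arlot and P.~L.~Bartlett. Margin-adaptive model selection in statistical learning. {\it Bernoulli}, 17(2):687--713, 2011.

\bibitem{BCDD} P.~Binev, A.~Cohen, W.~Dahmen and R.~DeVore. Classification algorithms using adaptive partitioning. {\it Ann. Statist.}, 42(6):2141--2163, 2014.

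\bibitem{BM} G.~Blanchard and P.~Massart. Discussion of \cite{Kol}. {\it Ann. Statist.}, 34(6):2664--2671, 2006.

\bibitem{BSRM} G.~Blanchard, C.~Sch\"afer, Y.~Rozenholc and K.-R.~M\"uller. Optimal dyadic decision trees. {\it Machine Learning}, 66:209--241, 2007.

\bibitem{BFOS} L.~Breiman, J.~H.~Friedman, R.~A.~Olshen and C.~J.~Stone. {\it Classification and Regression Trees}. Wadsworth, 1984.

\bibitem{Gey} S.~Gey. Risk bounds for CART classifiers under a margin condition. arXiv:0902.3130.

\bibitem{GM} S.~Gey and T.~Mary-Huard. Risk bounds for embedded variable selection in classification trees. arXiv:1108.0757.

\bibitem{GL} A.~Goldenshluger and O.~Lepski. Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. {\it Ann. Statist.}, 39(3):1608--1632, 2011.

\bibitem{KM} M.~Kearns and Y.~Mansour. A fast, bottom-up decision tree pruning algorithm with near-optimal generalization. In {\it Proc. ICML}, pages 269--277, 1998.

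\bibitem{Kol} V.~Koltchinskii. Local Rademacher complexities and oracle inequalities in risk minimization. {\it Ann. Statist.}, 34(6):2593--2656, 2006.

\bibitem{LN} G.~Lugosi and A.~Nobel. Consistency of data-driven histogram methods for density estimation and classification. {\it Ann. Statist.}, 24(2):687--706, 1996.

\bibitem{MT} E.~Mammen and A.~B.~Tsybakov. Smooth discrimination analysis. {\it Ann. Statist.}, 27(6):1808--1829, 1999.

\bibitem{MM} Y.~Mansour and D.~McAllester. Generalization bounds for decision trees. In {\it Proc. COLT}, 2000.

\bibitem{MN} P.~Massart and \'E.~N\'ed\'elec. Risk bounds for statistical learning. {\it Ann. Statist.}, 34(5):2326--2366, 2006.

\bibitem{Nob} A.~B.~Nobel. Analysis of a complexity-based pruning scheme for classification trees. {\it IEEE Trans. Inform. Theory}, 48(8):2362--2368, 2002.

\bibitem{Sco} C.~Scott. Tree pruning with subadditive penalties. {\it IEEE Trans. Signal Process.}, 53(12):4518--4525, 2005.

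\bibitem{SN} C.~Scott and R.~Nowak. Minimax-optimal classification with dyadic decision trees. {\it IEEE Trans. Inform. Theory}, 52(4):1335--1353, 2006.

\bibitem{XGT} Z.~Xu, S.~Ghosh and Y.~S.~Tan. On the statistical optimality of optimal decision trees. arXiv:2603.05340, 2026.

\end{thebibliography}

\end{document}
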